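# LAGRANGE MULTIPLIERS FOR APPROXIMATE PROPER EFFICIENCY WITH UNCOUNTABLY MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Operator multipliers for Benson proper efficiency are usually built from a strictly positive functional. The Pareto cone of the space $\ell^\infty(I)$ has no such functional when $I$ is uncountable. We determine exactly for which $I$ this cone still satisfies the multiplier rule for exact and approximate Benson proper solutions, for every solid pointed constraint cone, under the Slater condition and generalized convexlikeness. For $|I|=\aleph_1$, the rule holds if and only if every set of $\aleph_1$ real numbers is meagre, so it is independent of ZFC. It fails for $|I|=\aleph_\omega$ and for $|I|=2^{\aleph_0}$. Its failure for all $|I|\ge 2^{\aleph_0}$ is equivalent to the singular cardinal hypothesis. Whenever it fails, it fails for a linear problem.

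**Key words:** *vector optimization, approximate proper efficiency, Lagrange multipliers, vectorial closure, positive operators, cardinal invariants*

**Mathematics Subject Classification:** *90C29, 90C48, 47B65, 03E17, 03E75*

## 1 Introduction

A Lagrange multiplier turns the problem of minimizing a vector function $f$ subject to $g(x)\in -M$ into the unconstrained minimization of $f+T\circ g$, where $T$ is a positive linear operator. Multiplier rules for proper efficiency in the sense of Benson [4] go back at least to [6, 15]. Adán and Novo [1] proved one in real linear spaces without topology. Kiyani and Soleimani-damaneh [13, Theorem 4.14(ii)] extended it to approximate solutions, assuming that the ordering cone $K$ is vectorially closed and that both $K$ and its algebraic dual cone are solid. Later versions treat improvement sets [10] and set-valued maps [16].

The proof in [13] first scalarizes the problem by a functional that is strictly positive on $K$, and then constructs a multiplier of rank one. To our knowledge, the other published operator rules for Benson proper efficiency also rest on such a functional. Rokhlin's separation theorem [18] supplies one in $L^\infty$ of a probability space, and hence for countably many bounded objectives. García-Castaño and Melguizo Padial [7, 8] obtain multiplier theorems of another kind, in which the operator is replaced by a set-valued convex process.

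The conclusion of [13, Theorem 4.14(ii)], however, mentions no functional. We therefore ask: *can it hold, for arbitrary constraint spaces, when $K$ has no strictly positive functional at all?* The basic solid cones of this type are the Pareto cones of $\ell^\infty(I)$ with $I$ uncountable. They arise when there is one objective for each scenario in $I$.

We decide the question for each of these cones. For an infinite cardinal $\kappa$, let $\mathfrak n(\kappa)$ be the least size of a family of sequences in $\kappa$ such that every sequence in $\kappa$ agrees infinitely often with some member of the family. Assume the Slater and convexlikeness conditions of [13]. Theorem 4.7 states that the rule holds for an uncountable $I$ of cardinality $\kappa$ if and only if
$$\operatorname{cf}(\kappa)>\aleph_0\qquad\text{and}\qquad \kappa<\mathfrak n(\kappa). \tag{1.1}$$
Under Martin's axiom, (1.1) holds for every $\kappa<2^{\aleph_0}$ of uncountable cofinality. For these $\kappa$ multipliers always exist, although no strictly positive scalarization does, and they may need to have nonseparable range. Under the generalized continuum hypothesis, (1.1) never holds.

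Section 2 collects the algebraic and combinatorial tools. Section 3 defines the multiplier property and reduces it to a question about positive operators. Section 4 contains the construction of the multipliers, two counterexamples, and the characterization.

## 2 Preliminaries

All linear spaces are real, cones contain $0$, and $\mathbb N=\{0,1,\dots\}$. For a subset $A$ of a linear space $X$, we put $cone(A)=\{ta: t\ge0,\ a\in A\}$. The algebraic interior and the vectorial closure of $A$ are
$$cor(A)=\{a\in A:\ \forall x\in X\ \exists\lambda'>0\ \forall\lambda\in[0,\lambda'],\ a+\lambda x\in A\},$$
$$vcl(A)=\{b\in X:\ \exists x\in X\ \forall\lambda'>0\ \exists\lambda\in[0,\lambda'],\ b+\lambda x\in A\}.$$
The set $A$ is solid if $cor(A)\ne\emptyset$. The vectorial closure of a convex set is convex. A linear functional that is nonnegative on $A$ is nonnegative on $vcl(cone(A))$.

We use separation in the following form.

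**Proposition 2.1.** *Let $C\subseteq X$ be a convex cone, $c\in cor(C)$, and $W\subseteq X$ a cone with $W+C=W$.*

(i) *$b\in vcl(W)$ if and only if $b+tc\in W$ for all $t>0$.*

(ii) *If $vcl(W)$ is convex and $b\notin vcl(W)$, then some linear functional is nonnegative on $W$ and negative at $b$.*

*Proof.* (i) Suppose that $b+\lambda_nx\in W$ with $\lambda_n\to0$, and let $t>0$. For large $n$ we have $tc-\lambda_nx\in C$, so $b+tc\in W$. The converse is immediate.

(ii) Choose $t>0$ with $b+2tc\notin W$. By (i), $b+tc$ lies outside the convex cone $vcl(W)$, whose algebraic interior contains $c$. The basic separation theorem [11, Theorem 3.14] gives $l\ne0$ with $l\ge0$ on $vcl(W)$ and $l(b+tc)\le0$. Since $l(c)>0$, we get $l(b)<0$. □

From now on, $I$ is a nonempty set of cardinality $\kappa$, and
$$Y=\ell^\infty(I),\qquad K=\{y\in Y:\ y(\alpha)\ge0\ \ \forall\alpha\in I\}.$$
The cone $K$ is solid, pointed and vectorially closed. We write $\mathbf 1_A$ for the indicator of $A\subseteq I$, and put $\mathbf 1=\mathbf 1_I$, $e_\alpha=\mathbf 1_{\{\alpha\}}$ and $\delta_\alpha(y)=y(\alpha)$. The supremum norm is denoted by $\|\cdot\|$. Composition of linear maps is written as juxtaposition.

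Let $K^+$ be the cone of linear functionals that are nonnegative on $K$. Each $l\in K^+$ has norm $l(\mathbf 1)$ and defines a finitely additive measure $l(A)=l(\mathbf 1_A)$. We say that $l$ *charges* $\alpha$ if $l(e_\alpha)>0$. Two facts will be used repeatedly: $l\ge l(e_\alpha)\delta_\alpha$, and $l$ charges at most countably many points. In particular, no functional is strictly positive on $K\setminus\{0\}$ when $I$ is uncountable. A positive operator $T:Y\to Y$ is bounded, with norm $\|T\mathbf 1\|$.

The next two results are known. The first is Rosenthal's lemma [19, Lemma 1.1]; see [14] for a short proof.

**Theorem 2.2.** *Let $H$ be an infinite set, let $(l_\alpha)_{\alpha\in H}$ be a uniformly bounded family of nonnegative finitely additive measures on all subsets of $H$, and let $\eta>0$. Then there is $R\subseteq H$ with $|R|=|H|$ such that $l_\alpha(R\setminus\{\alpha\})\le\eta$ for all $\alpha\in R$.*

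Let $\mathfrak c=2^{\aleph_0}$, and let $\operatorname{non}(\mathcal M)$ be the least cardinality of a nonmeagre set of reals. For infinite $\kappa$, put
$$\mathfrak n(\kappa)=\min\big\{|\mathcal P|:\ \mathcal P\subseteq\kappa^{\mathbb N},\ \ \forall s\in\kappa^{\mathbb N}\ \exists p\in\mathcal P,\ \ p(n)=s(n)\text{ for infinitely many }n\big\}.$$
This is a relative of the meeting numbers considered in [17].

**Theorem 2.3** ([2], [3, Section 2.4])**.** $\mathfrak n(\aleph_0)=\operatorname{non}(\mathcal M)$.

The following estimates are elementary. Compare the computation for nonmeagre subsets of $\kappa^{\mathbb N}$ in [5].

**Proposition 2.4.** *Let $\kappa$ be infinite.*

(i) $\operatorname{non}(\mathcal M)\le\mathfrak n(\kappa)\le\kappa^{\aleph_0}\le\max\{\mathfrak n(\kappa),\mathfrak c\}$.

(ii) *$\mathfrak n(\aleph_m)\le\max\{\aleph_m,\operatorname{non}(\mathcal M)\}$ for each $m\in\mathbb N$.*

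*Proof.* (i) In a family witnessing $\mathfrak n(\kappa)$, replace all values outside $\mathbb N$ by $0$. This shows that $\mathfrak n(\aleph_0)\le\mathfrak n(\kappa)$. The second inequality is trivial.

For the third, code finite sequences in $\kappa$ by elements of $\kappa$, and replace each infinite sequence by the sequence of codes of its initial segments. We obtain $\kappa^{\aleph_0}$ sequences, any two of which agree only finitely often. A fixed $p$ agrees infinitely often with at most $\mathfrak c$ of them, because the corresponding sets of agreement are distinct subsets of $\mathbb N$.

(ii) Every sequence in $\aleph_{m+1}$ is bounded, so $\mathfrak n(\aleph_{m+1})\le\aleph_{m+1}\cdot\mathfrak n(\aleph_m)$. Now use induction and Theorem 2.3. □

The last tool adapts a coding argument of Bartoszyński [2].

**Proposition 2.5.** *Suppose that $\aleph_0\le\kappa<\mathfrak n(\kappa)$. Consider at most $\kappa$ sequences $(S_\beta(n))_{n\in\mathbb N}$ of subsets of $\kappa$ with $|S_\beta(n)|\le2^n$. Then there is $s\in\kappa^{\mathbb N}$ such that, for each $\beta$, we have $s(n)\notin S_\beta(n)$ for all large $n$.*

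*Proof.* Partition $\mathbb N$ into sets $J_n$ with $|J_n|=2^n$, and fix bijections $\pi_n:\kappa^{J_n}\to\kappa$. Choose $p_\beta\in\kappa^{\mathbb N}$ so that, for every $n$, each function in $\pi_n^{-1}(S_\beta(n))$ agrees with $p_\beta$ somewhere in $J_n$. This is possible because each of these functions can be assigned its own point of $J_n$.

Since $\kappa<\mathfrak n(\kappa)$, some $p$ agrees with each $p_\beta$ only finitely often. Put $s(n)=\pi_n(p|_{J_n})$. If $s(n)\in S_\beta(n)$, then $p$ and $p_\beta$ agree somewhere in $J_n$, which happens for only finitely many $n$. □

## 3 The Multiplier Property

Let $X,Z$ be linear spaces, $E\subseteq X$ a nonempty set, and $M\subseteq Z$ a convex cone. Given $f:E\to Y$ and $g:E\to Z$, consider
$$\text{(CVOP)}\qquad K-Min\,\{f(x):\ x\in E,\ g(x)\in-M\},$$
with feasible set $\Omega$. A linear operator $T:Z\to Y$ is positive if $T(M)\subseteq K$. Each such operator defines the Lagrangian problem
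$$(\mathrm L_T)\qquad K-Min\,\{f(x)+Tg(x):\ x\in E\}.$$

The solution concept is that of [13]. We allow any tolerance $\epsilon\in K$, so that the exact solutions of [1] are included.

**Definition 3.1.** A point $x_0\in S$ is an $\epsilon$-Benson vectorial proper efficient solution ($\epsilon$-BeV) of $K-Min\,\{h(x):x\in S\}$ if
$$vcl\Big(cone\big(h(S)-h(x_0)+K+\epsilon\big)\Big)\cap(-K)=\{0\}.$$

For $x_0\in\Omega$ and $\epsilon\in K$, write $\varphi(x)=f(x)-f(x_0)+\epsilon$. We use two assumptions.

**(A1)** $M$ is solid and pointed, and $g(\hat x)\in-cor(M)$ for some $\hat x\in E$ (the Slater condition).

**(A2)** $(\varphi,g)$ is generalized vector convexlike, that is, $vcl\big(cone((\varphi,g)(E))+K\times M\big)$ is convex.

**Definition 3.2.** The cone $K$ has the *multiplier property* if the following holds for all $X,Z,E,M,f,g,x_0,\epsilon$ satisfying (A1) and (A2): if $x_0$ is $\epsilon$-BeV for (CVOP), then it is $\epsilon$-BeV for $(\mathrm L_T)$ for some positive $T$.

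**Note:** In [13] it is also assumed that $\epsilon\ne0$ and that $\varphi$ is generalized vector convexlike on $\Omega$. Adding these assumptions would not change our characterization. The positive result does not use them, and the counterexamples are linear and work for every $\epsilon$.

The first proposition replaces a single strictly positive functional by one functional for each objective.

**Proposition 3.3.** (i) *Let $A\subseteq Y$. If every $\beta\in I$ is charged by some $l\in K^+$ that is nonnegative on $A$, then $vcl(cone(A+K))\cap(-K)=\{0\}$.*

(ii) *Let $\Lambda:X\to Y$ be linear. If $K-Min\,\{\Lambda x:x\in X\}$ has an $\epsilon$-BeV solution for some $\epsilon\in K$, then every $\beta\in I$ is charged by some $l\in K^+$ with $l\Lambda=0$.*

*Proof.* (i) Let $k\in K$ and $-k\in vcl(cone(A+K))$. For $\beta\in I$ and the corresponding $l$, we have $k(\beta)l(e_\beta)\le l(k)\le0$. Hence $k=0$.

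(ii) Put $W=\Lambda(X)+K$. The assumption says that $vcl(cone(W+\epsilon))\cap(-K)=\{0\}$. If $-e_\beta\in vcl(W)$, then Proposition 2.1(i) gives
$$-e_\beta+t(\mathbf 1+\epsilon)\in W+t\epsilon=t(W+\epsilon)\qquad\forall t>0,$$
a contradiction. Thus Proposition 2.1(ii) gives $l$ with $l\ge0$ on $W$ and $l(e_\beta)>0$. This $l$ belongs to $K^+$ and vanishes on the subspace $\Lambda(X)$. □

The second proposition gives a multiplier rule in which the objective is also weighted by an operator.

**Proposition 3.4.** *Assume (A1) and (A2), and let $x_0$ be $\epsilon$-BeV for (CVOP). Then there are positive operators $L:Y\to Y$ and $U:Z\to Y$ such that*
$$L\mathbf 1=\mathbf 1,\qquad (Le_\alpha)(\alpha)>0\quad\forall\alpha\in I, \tag{3.1}$$
$$L\varphi(x)+Ug(x)\in K\qquad\forall x\in E. \tag{3.2}$$

*Proof.* Put $u=-g(\hat x)$ and $W=cone((\varphi,g)(E))+K\times M$. Then $(\mathbf 1,u)\in cor(K\times M)$. Fix $\alpha\in I$, and suppose that $(-e_\alpha,0)\in vcl(W)$.

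The convex cone $vcl(W)$ contains $(\varphi(\hat x),-u)$, so it contains $(-e_\alpha+t\varphi(\hat x),-tu)$ for each $t>0$. By Proposition 2.1(i),
$$(y_t,0)\in W,\qquad\text{where }y_t=-e_\alpha+t(\varphi(\hat x)+\mathbf 1).$$
Write $(y_t,0)=s(\varphi(x),g(x))+(k,m)$ with $s\ge0$, $x\in E$, $k\in K$ and $m\in M$. For small $t$ we have $y_t\notin K$, so $s>0$. Then $g(x)=-m/s\in-M$, and hence $y_t\in cone(\varphi(\Omega)+K)$. It follows that $-e_\alpha\in vcl(cone(\varphi(\Omega)+K))$, contrary to the assumption on $x_0$.

Therefore $(-e_\alpha,0)\notin vcl(W)$. Proposition 2.1(ii) gives $l_\alpha\in K^+$ and a functional $\mu_\alpha$ on $Z$, nonnegative on $M$, such that $l_\alpha(e_\alpha)>0$ and
$$l_\alpha(\varphi(x))+\mu_\alpha(g(x))\ge0\qquad\forall x\in E.$$
Normalize the pair so that $l_\alpha(\mathbf 1)=1$. Taking $x=\hat x$ gives $\mu_\alpha(u)\le\|\varphi(\hat x)\|$. For each $z\in Z$ there is $r>0$ with $ru\pm z\in M$, so $|\mu_\alpha(z)|\le r\|\varphi(\hat x)\|$ for all $\alpha$. Thus $(Ly)(\alpha)=l_\alpha(y)$ and $(Uz)(\alpha)=\mu_\alpha(z)$ define operators into $Y$ with the required properties. □

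To remove $L$ from (3.2), we shall look for a multiplier $T=NU$, where $N:Y\to Y$ is positive and $LN$ has enough positive invariant functionals.

## 4 Lagrange Multipliers

In the first part of this section we construct multipliers under (1.1). We begin by finding an infinite sequence of large sets of objectives that interact only weakly. The second step of the proof is a version of the familiar use of almost disjoint families to annihilate finitely additive measures.

**Proposition 4.1.** *Assume (1.1). For each $\beta\in I$, let $l_\beta\in K^+$ satisfy $l_\beta(\mathbf 1)=1$. Let $H\subseteq I$ have cardinality $\kappa$, and let $\eta_n>0$ for $n\in\mathbb N$. Then there are pairwise disjoint sets $F_n\subseteq H$, each of cardinality $\kappa$, whose tails $F_{\ge n}=\bigcup_{j\ge n}F_j$ satisfy:*

(a) *$l_\alpha(F_{\ge n}\setminus\{\alpha\})\le\eta_n$ for all $\alpha\in F_{\ge0}$ and all $n$;*

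(b) *for each $\beta\in I$, $l_\beta(F_{\ge n})\le\eta_n$ for all large $n$.*

*Proof.* *Step 1.* Put $R_0=H$. Given $R_k$, split it into two sets of cardinality $\kappa$, and apply Theorem 2.2 to one of them to obtain $R_{k+1}$. This gives a decreasing sequence with $|R_k\setminus R_{k+1}|=\kappa$ and
$$l_\alpha(R_k\setminus\{\alpha\})\le2^{-k}\qquad\forall\alpha\in R_k. \tag{4.1}$$
Partition $R_k\setminus R_{k+1}$ into sets $H_{k,i}$, $i<\kappa$, each of cardinality $\kappa$. By finite additivity, the set
$$S_\beta(k)=\{i<\kappa:\ l_\beta(H_{k,i})>2^{-k}\}$$
has at most $2^k$ elements.

*Step 2.* Using Proposition 2.5 recursively, choose $s_\xi\in\kappa^{\mathbb N}$ for $\xi<\kappa^+$ so that $s_\xi$ eventually avoids each sequence $(S_\beta(k))_k$, $\beta\in I$, and each sequence $(\{s_\zeta(k)\})_k$, $\zeta<\xi$. At every stage there are at most $\kappa$ sequences to avoid. Define
$$d_\beta(\xi)=\lim_{m\to\infty}l_\beta\Big(\bigcup_{k\ge m}H_{k,s_\xi(k)}\Big).$$
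For finitely many distinct $\xi$, these unions are pairwise disjoint when $m$ is large. Hence $\sum_\xi d_\beta(\xi)\le1$, and for each $\beta$ only countably many $d_\beta(\xi)$ are nonzero. Since $|I|=\kappa$, some $\xi<\kappa^+$ satisfies $d_\beta(\xi)=0$ for all $\beta$.

Fix this $\xi$ and put $G_k=H_{k,s_\xi(k)}$. For each $\beta$, choose $m(\beta)$ such that $l_\beta(G_k)\le2^{-k}$ for $k\ge m(\beta)$. Finite additivity and $d_\beta(\xi)=0$ give
$$l_\beta\Big(\bigcup_{k\ge m}G_k\Big)=\sum_{k\ge m}l_\beta(G_k)\le2^{1-m}\qquad\forall m\ge m(\beta). \tag{4.2}$$

*Step 3.* Since $\operatorname{cf}(\kappa)>\aleph_0$, each $G_k$ has a subset $G_k'$ of cardinality $\kappa$ on which $m(\cdot)$ takes a constant value $m_k$. Choose $k_0<k_1<\cdots$ with
$$2^{1-k_n}\le\eta_n,\qquad k_{n+1}\ge m_{k_n},$$
and put $F_n=G'_{k_n}$. Then $F_{\ge n}\subseteq\bigcup_{k\ge k_n}G_k\subseteq R_{k_n}$, so (b) follows from (4.2).

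For (a), let $\alpha\in F_j$. If $n>j$, then $k_n\ge m(\alpha)$ and (4.2) applies. If $n\le j$, then $\alpha\in R_{k_n}$ and (4.1) applies. □

The next theorem constructs $N$. Its model is twice the backward shift on $\ell^1$, which fixes the positive vector $(2^{-n})$ but is a strict contraction for a sufficiently fast growing weight. We attach one such shift to each objective. The fixed vector gives an almost invariant functional, and the contraction allows the error to be summed.

**Theorem 4.2.** *Suppose that $I$ is countable or that (1.1) holds. Let $L:Y\to Y$ be a positive operator satisfying (3.1). Then there is a positive operator $N:Y\to Y$ such that every $\beta\in I$ is charged by some $\sigma\in K^+$ with $\sigma LN=\sigma$.*

*Proof.* If $I$ is countable, take $\sigma\in K^+$ that charges every point and has $\sigma(\mathbf 1)=1$, and put $Ny=\sigma(y)\mathbf 1$.

Now assume (1.1). Write
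$$l_\alpha=\delta_\alpha L=a_\alpha\delta_\alpha+r_\alpha,\qquad a_\alpha=l_\alpha(e_\alpha)\in(0,1],\qquad r_\alpha(y)=l_\alpha(\mathbf 1_{I\setminus\{\alpha\}}\,y).$$
Since $\operatorname{cf}(\kappa)>\aleph_0$, there is $a\in(0,1]$ such that $H=\{\alpha:a_\alpha\ge a\}$ has cardinality $\kappa$. Put $q=8/a$, and apply Proposition 4.1 with $\eta_n=2^{-n-1}q^{-n}$. Let
$$V=\{y\in K:\ y=0\text{ outside }F_{\ge0},\ \text{ and }y\le q^n\text{ on }F_n\text{ for every }n\}.$$
If $y\in V$ and $q^m\ge\|y\|$, then $y\le\sum_{n=0}^mq^n\mathbf 1_{F_{\ge n}}$. Therefore (a) gives
$$r_\alpha(y)\le\sum_{n\ge0}q^n\eta_n=1\qquad\forall\,\alpha\in F_{\ge0},\ y\in V, \tag{4.3}$$
and (b) gives
$$\sup_{y\in V}l_\beta(y)\le\sum_{n\ge0}q^nl_\beta(F_{\ge n})<\infty\qquad\forall\beta\in I.$$
Choose $t_\beta\in(0,1]$ such that
$$t_\beta\,l_\beta(y)\le a/2\qquad\forall y\in V. \tag{4.4}$$

For each $n$, fix a bijection $\beta\mapsto\beta_n$ from $I$ onto $F_n$. Let $Ny$ vanish outside $F_{\ge0}$, and set
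$$(Ny)(\beta_0)=\frac{t_\beta}{a_{\beta_0}}\,y(\beta),\qquad (Ny)(\beta_{n+1})=\frac{2}{a_{\beta_{n+1}}}\,y(\beta_n).$$
All coefficients lie in $(0,2/a]$. Hence $N$ is a positive operator on $Y$, and $N\mathbf 1\in(2/a)V$.

Let $y\in V$. By (4.4), $(NLy)(\beta_0)\le1/2$. By (4.3),
$$(NLy)(\beta_{n+1})\le\frac2a\,l_{\beta_n}(y)\le\frac2a(q^n+1)\le\frac{q^{n+1}}2.$$
Thus
$$NL(V)\subseteq\tfrac12V. \tag{4.5}$$

Fix $\beta\in I$, and define two elements of $K^+$ by
$$\sigma_0=t_\beta\delta_\beta+\sum_{n\ge0}2^{-n}\delta_{\beta_n},\qquad \rho=t_\beta l_\beta+\sum_{n\ge0}2^{-n}r_{\beta_n}.$$
Then $\sigma_0L=\rho+\sum_n2^{-n}a_{\beta_n}\delta_{\beta_n}$. The definition of $N$ gives
$$\sum_{n\ge0}2^{-n}a_{\beta_n}(Ny)(\beta_n)=t_\beta y(\beta)+\sum_{n\ge0}2^{-n}y(\beta_n)=\sigma_0(y).$$
Consequently,
$$\sigma_0LN=\sigma_0+\rho N. \tag{4.6}$$

By (4.3) and (4.4), $\rho\le3$ on $V$. Hence, by (4.5), the positive functional $\rho N(LN)^k$ has norm
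$$\rho\big((NL)^kN\mathbf 1\big)\le\frac6a\,2^{-k}.$$
So the series
$$\sigma=\sigma_0+\sum_{k\ge0}\rho N(LN)^k$$
converges in norm to an element of $K^+$. By (4.6), $\sigma LN=\sigma$. Finally, $\sigma(e_\beta)\ge t_\beta>0$. □

We can now prove the multiplier rule. It takes the form of a necessary and sufficient condition, without the requirement $Tg(x_0)=0$.

**Theorem 4.3.** *Suppose that $I$ is countable or that (1.1) holds. Let $x_0\in\Omega$ and $\epsilon\in K$, and assume (A1) and (A2). Then $x_0$ is $\epsilon$-BeV for (CVOP) if and only if there is a positive operator $T:Z\to Y$ such that*
$$vcl\Big(cone\big((f+T\circ g)(E)-f(x_0)+K+\epsilon\big)\Big)\cap(-K)=\{0\}. \tag{4.7}$$
*For every such $T$, the point $x_0$ is $\epsilon$-BeV for $(\mathrm L_T)$.*

*Proof.* Let $x_0$ be $\epsilon$-BeV for (CVOP). Take $L,U$ from Proposition 3.4 and $N$ from Theorem 4.2, and put $T=NU$.

Given $\beta\in I$, choose $\sigma\in K^+$ charging $\beta$ with $\sigma LN=\sigma$, and let $l=\sigma L\in K^+$. Then $l(e_\beta)\ge\sigma(e_\beta)(Le_\beta)(\beta)>0$ and $lT=\sigma U$. By (3.2),
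$$l\big(\varphi(x)+Tg(x)\big)=\sigma\big(L\varphi(x)+Ug(x)\big)\ge0\qquad\forall x\in E.$$
Proposition 3.3(i) now gives (4.7).

Conversely, assume (4.7). Since $-Tg(x)\in K$ for $x\in\Omega$, both of the sets
$$f(\Omega)-f(x_0),\qquad (f+T\circ g)(E)-(f+T\circ g)(x_0)$$
are contained in $(f+T\circ g)(E)-f(x_0)+K$. Hence $x_0$ is $\epsilon$-BeV for both (CVOP) and $(\mathrm L_T)$. □

For uncountable $I$, this theorem cannot be proved with multipliers of finite rank, or even of separable range.

**Example 4.4.** Let $I$ be uncountable, $X=E=Z=Y$, $M=K$, $f(x)=x$ and $g(x)=-x$. Then $0$ is $\epsilon$-BeV for (CVOP). Suppose that it is $\epsilon$-BeV for $(\mathrm L_T)$.

By Proposition 3.3(ii), each $\beta$ is charged by some $l_\beta\in K^+$ with $l_\beta T=l_\beta$ and $l_\beta(\mathbf 1)=1$. For some $\theta>0$, uncountably many $\beta$ satisfy $l_\beta(e_\beta)\ge2\theta$. If $T(Y)$ were separable, an infinite set $J$ of these indices would satisfy $\|Te_\beta-Te_\gamma\|\le\theta$ for $\beta,\gamma\in J$. Then $l_\beta(e_\gamma)=l_\beta(Te_\gamma)\ge\theta$ for all $\beta,\gamma\in J$, contradicting $l_\beta(\mathbf 1)=1$.

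The second part of this section shows that both conditions in (1.1) are necessary. In the two counterexamples,
$$X=E=Z=Y,\qquad M=K,\qquad x_0=0,$$
and $f,g$ are bounded linear operators with $g(\mathbf 1)\in-cor(K)$. Thus (A1) and (A2) hold for every $\epsilon\in K$.

**Theorem 4.5.** *Let $\kappa$ be uncountable with $\operatorname{cf}(\kappa)=\aleph_0$. There is a problem of the above form such that $0$ is $\epsilon$-BeV for (CVOP) for every $\epsilon\in K$, while $(\mathrm L_T)$ has no $\epsilon$-BeV solution for any positive $T$ and any $\epsilon\in K$.*

*Proof.* Partition $I$ into nonempty sets $I_n$, $n\in\mathbb N$, with $|I_n|<\kappa$, and fix $o\in I_0$. Put $(Dx)(\beta)=2^{-n}x(\beta)$ for $\beta\in I_n$, and let
$$f(x)=x,\qquad g(x)=-x(o)\mathbf 1-Dx.$$
For $\beta\in I_n$, the functional $\delta_o+2^{-n}\delta_\beta$ charges $\beta$ and is nonnegative on $f(\Omega)+\epsilon$. By Proposition 3.3(i), $0$ is $\epsilon$-BeV for every $\epsilon\in K$.

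Let $T$ be positive. The Lagrangian is $\Lambda x=x-x(o)T\mathbf 1-TDx$. Choose $m\ge1$ with $2^{-m}\|T\|<1$, and put
$$J=I_0\cup\dots\cup I_{m-1},\qquad Rx=TD(\mathbf 1_{I\setminus J}\,x).$$
Then $R$ is positive and $\|R\|<1$, so $Q=(\mathrm{Id}-R)^{-1}=\sum_kR^k$ is positive.

Each functional $\delta_\beta Q$, $\beta\in J$, charges only countably many points. Since $|J|\cdot\aleph_0<\kappa$, some $\gamma\in I$ is charged by none of them. Thus $x=Qe_\gamma$ vanishes on $J$, and
$$\Lambda x=x-Rx=e_\gamma.$$
So no functional with $l\Lambda=0$ charges $\gamma$, and Proposition 3.3(ii) completes the proof. □

The other counterexample uses a Green function argument of the kind familiar from the theory of infinite nonnegative matrices [20].

**Theorem 4.6.** *The conclusion of Theorem 4.5 also holds when $\kappa$ is uncountable and $\mathfrak n(\kappa)\le\kappa$.*

*Proof.* Choose sequences $p_\beta\in I^{\mathbb N}$, $\beta\in I$, such that every sequence in $I$ agrees infinitely often with some $p_\beta$. Since $\kappa\cdot\aleph_1=\kappa$, we may also arrange that each constant sequence equals $p_\beta$ for uncountably many $\beta$. Define
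$$(Bx)(\beta)=\sum_{n\ge0}2^{-n-2}x(p_\beta(n)),\qquad f(x)=x-Bx,\qquad g(x)=-x.$$
Here $B$ is positive, $\|B\|=1/2$, and $\Omega=K$. The positive functional $l=\sum_{k\ge0}\delta_\beta B^k$ charges $\beta$ and satisfies $l(f(x))=x(\beta)\ge0$ on $\Omega$. By Proposition 3.3(i), $0$ is $\epsilon$-BeV for every $\epsilon\in K$.

Suppose that $(\mathrm L_T)$ has an $\epsilon$-BeV solution for some positive $T$ and some $\epsilon\in K$. The Lagrangian is $\mathrm{Id}-A$, where $A=B+T\ge B$. By Proposition 3.3(ii), there are $l_\beta\in K^+$ with
$$l_\beta A=l_\beta,\qquad l_\beta(e_\beta)=1\qquad\forall\beta\in I.$$
Put $h_m=\sum_{n<m}A^n\mathbf 1$, and let $h:I\to[0,\infty]$ be the pointwise limit of this increasing sequence.

We first show that $h$ is finite everywhere. Fix $\gamma\in I$. Since $l_\gamma$ charges only countably many points, there is $\beta$ such that $p_\beta$ is constantly $\gamma$ and $l_\gamma(e_\beta)=0$. Then $\delta_\beta A\ge\delta_\beta B=\frac12\delta_\gamma$. Put
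$$\tau_m=\frac12\sum_{n<m}\delta_\gamma A^n.$$
As $0\le\delta_\gamma A^n\le l_\gamma A^n=l_\gamma$, we have $\tau_m(e_\beta)=0$.

We claim that $\tau_m\le l_\beta$ for all $m$. This is clear for $m=0$. If it holds for $m$, then $l_\beta-\tau_m$ is positive and equals $1$ at $e_\beta$, so $l_\beta\ge\delta_\beta+\tau_m$. Therefore
$$l_\beta=l_\beta A\ge\delta_\beta A+\tau_mA\ge\tfrac12\delta_\gamma+\tau_mA=\tau_{m+1}.$$
This proves the claim. Evaluating at $\mathbf 1$ gives $h(\gamma)\le2l_\beta(\mathbf 1)<\infty$.

Next, $Bh_m\le Ah_m\le h$ pointwise. By monotone convergence,
$$\sum_{n\ge0}2^{-n-2}h(p_\alpha(n))\le h(\alpha)<\infty\qquad\forall\alpha\in I. \tag{4.8}$$

On the other hand, $l_\gamma(h_m)=m\,l_\gamma(\mathbf 1)$, so $\|h_m\|\ge m$ and $h$ is unbounded. Choose $s(n)\in I$ with $h(s(n))\ge2^n$, and then $\alpha$ with $p_\alpha(n)=s(n)$ for infinitely many $n$. Infinitely many terms of the series in (4.8) are then at least $1/4$, a contradiction. □

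Theorems 4.3, 4.5 and 4.6 together give the main result.

**Theorem 4.7.** *Let $I$ be a nonempty set of cardinality $\kappa$. The Pareto cone of $\ell^\infty(I)$ has the multiplier property if and only if either $\kappa\le\aleph_0$, or $\operatorname{cf}(\kappa)>\aleph_0$ and $\kappa<\mathfrak n(\kappa)$.*

In the last part of the section we evaluate this condition. The singular cardinal hypothesis (SCH) states that $\lambda^{\operatorname{cf}(\lambda)}=\lambda^+$ for every singular $\lambda$ with $2^{\operatorname{cf}(\lambda)}<\lambda$. We use two standard facts. First, SCH implies $\kappa^{\aleph_0}=\kappa$ whenever $\kappa\ge\mathfrak c$ and $\operatorname{cf}(\kappa)>\aleph_0$ [12, Theorem 5.22]. Second, by Silver's theorem, if SCH fails, then it fails at a cardinal of countable cofinality [12, Theorem 8.13].

**Corollary 4.8.** *For the Pareto cone of $\ell^\infty(I)$ with $|I|=\kappa$, the following hold.*

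(i) *If $\kappa=\aleph_m$ with $1\le m<\omega$, the multiplier property holds if and only if every set of $\kappa$ reals is meagre.*

(ii) *If $\aleph_0<\kappa<\operatorname{non}(\mathcal M)$, it holds if and only if $\operatorname{cf}(\kappa)>\aleph_0$.*

(iii) *If $\kappa\ge\mathfrak c$, it holds if and only if $\operatorname{cf}(\kappa)>\aleph_0$ and $\kappa^{\aleph_0}>\kappa$. In particular, it fails for $I=[0,1]$.*

(iv) *It fails for every $\kappa\ge\mathfrak c$ if and only if SCH holds.*

*Proof.* Parts (i)–(iii) follow from Theorem 4.7 and Proposition 2.4. If SCH holds, no $\kappa\ge\mathfrak c$ satisfies the condition in (iii). If SCH fails, Silver's theorem gives $\lambda>\mathfrak c$ with $\lambda^{\aleph_0}>\lambda^+$, and $\kappa=\lambda^+$ satisfies that condition. □

**Remark 4.9.** The continuum hypothesis gives $\operatorname{non}(\mathcal M)=\aleph_1$. Martin's axiom gives $\operatorname{non}(\mathcal M)=\mathfrak c$, and it is relatively consistent with $\mathfrak c=\aleph_2$ and with $\mathfrak c=\aleph_{\omega+2}$; see [3, 12]. Hence, if ZFC is consistent, it neither proves nor refutes the multiplier rule for $\aleph_1$ bounded objectives.

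The rule need not be monotone in the number of objectives. Under Martin's axiom with $\mathfrak c=\aleph_{\omega+2}$, it holds for $\aleph_1,\aleph_2,\dots$, fails for $\aleph_\omega$, holds for $\aleph_{\omega+1}$, and fails for $\aleph_{\omega+2}$. Under the generalized continuum hypothesis it holds only for countable $I$.

Our characterization concerns Pareto cones. We do not know whether ZFC alone yields some other solid, pointed, vectorially closed cone that has the multiplier property but no strictly positive functional.
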